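\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Critical Smoothness for Learning Static Receivers in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how much continuity in time is needed to learn a dynamic network. In the model of Wang, Cao and Pei, each of $M$ nodes has a moving sender embedding and a static receiver embedding in $\RR^R$. We fix the network size, observe $n$ snapshots, and assume that the senders are H\"older continuous with exponent $s$. The minimax rate for generic receivers is then $n^{-\min(1/2,\,qs)}$, with no logarithmic factor, for an integer $q=q(M,R)$. We prove that $q(M,1)=2^M-2M+3$, that $q(M,R)\sim(R!\,2^M)^{1/R}$ for each fixed $R$, and that $q(M,R)$ is within a factor of four of $R(2^{M/R}-2)$ for all $M>R$. The smoothness $1/(2q)$ that is necessary and sufficient for root-$n$ estimation is therefore exponentially small in the number of nodes. Communities remove most of this gain. In dimension one, a bounded number of communities makes $q$ polynomial in $M$, and the worst case over receivers bounded away from zero is exactly $q=2M-1$. The proofs rest on new sharp results about polynomial interpolation on the subset sums of generic vectors.
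\end{abstract}

\section{Introduction}

This work determines how irregularly the senders in a dynamic network can move before its receivers become hard to estimate. \citet{WCP} represent a directed network on $M$ nodes by
\begin{equation}
 \operatorname{logit} P\{A_{jk}(t)=1\}=\langle\alpha_j(t),\beta_k\rangle,\qquad j,k=1,\dots,M,
 \label{eq:model}
\end{equation}
where the sender $\alpha_j(t)\in\RR^R$ varies with time and the receiver $\beta_k\in\RR^R$ does not. Their asymptotic theory lets the number $n$ of snapshots grow, keeps the senders in a fixed spline space, and treats one component conditionally on the other. Continuity in time is the first of their requirements on a representation. It is natural to ask how much of it is needed when both components are unknown.

Some regularity is needed. If the sender is drawn afresh at each snapshot, a row of the adjacency matrix follows an item response model with an unknown latent distribution, and identification can fail \citep{Haberman}. For a version with intercepts, \citet{CuiXu} show that it fails at almost every parameter, and they bound the ambiguity by $C\exp\{-c(\log M)^2\}$. For Poisson networks with unrestricted time-varying baselines, \citet{He} estimate static positions at nearly the oracle rate when the number of snapshots is at most of the order of the number of nodes. Both guarantees need a growing network.

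A second line of work weakens the influence of nuisance parameters. Projected scores \citep{WL}, higher-order influence functions \citep{Robins} and higher-order orthogonal moments \citep{Mackey} make that influence vanish to a prescribed order. \citet{BJW} give a general construction for likelihood models. They also note that with $M$ binary outcomes the Gram matrix of higher-order scores is singular from order $2^M$ on. We know of no earlier determination of the order at which the information about the receivers is used up. For comparison, a rough mean with H\"older exponent $s$ contributes an error $n^{-2s}$ to variance estimation in regression, which gives the familiar threshold $s=1/4$ \citep{WBCL}.

We show that the answer for \eqref{eq:model} is an algebraic quantity. It is the least degree $q$ of a polynomial in $\sum_kx_k\beta_k$ that agrees, for all $x\in\{-1,1\}^M$, with a new linear function of $x$. Our first result is that $q$ governs the minimax rate through matching upper and lower bounds. This reduction combines the ideas just cited.

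The second and main result evaluates $q$ for generic receivers. We find it exactly for $R=1$, with its leading constant for every fixed $R$, and up to absolute constants for all $M$ and $R$. Interpolation on subset sums is understood for unimodular configurations through zonotopal algebra \citep{HR}, and zero estimates such as that of \citet{Masser} treat long progressions with a fixed number of generators. Here the number of generators grows and each is used at most once. We prove that these $2^M$ points, which have only $MR$ free coordinates, have asymptotically the same vanishing and interpolation degrees as $2^M$ points in general position.

The third result concerns the receiver communities that \citet{WCP} encourage through a clustering penalty. They raise the smoothness that is needed. With ten nodes and $R=1$, root-$n$ estimation of generic receivers is possible exactly when $s\ge1/2014$. Near one community with one outlier, it is possible exactly when $s\ge1/38$.

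Section~\ref{sec:method} specifies the model and the estimator. Section~\ref{sec:theory} reduces the minimax rate to $q$. Sections~\ref{sec:generic} and~\ref{sec:communities} treat generic and clustered receivers, and Section~\ref{sec:discussion} concludes.

\section{Method}\label{sec:method}

\subsection{Model Specification}

Fix $1\le R<M$. We observe independent edges $A_{jk}(t_i)$ from \eqref{eq:model} at $t_i=i/n$, $i=1,\dots,n$. All pairs $(j,k)$ are included, as in the likelihood of \citet{WCP}. Let $B$ be the $M\times R$ matrix with rows $\beta_k^T$. The model is unchanged by an invertible change of latent coordinates, so for estimation we normalize
\[
 B=B_\theta=\begin{pmatrix}I_R\\ \theta\end{pmatrix},\qquad\theta\in\Theta\subset\RR^{(M-R)\times R}.
\]
Code row $j$ of snapshot $i$ as $X_{ij}=(2A_{jk}(t_i)-1)_{k\le M}\in\X=\{-1,1\}^M$. When $\alpha_j(t_i)=a$, its law is
\[
 P_{\theta,a}(x)=\frac{\exp\{\langle a,S_B(x)\rangle/2\}}{Z(\theta,a)},\qquad S_B(x)=B^Tx=\sum_kx_k\beta_k .
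\]

For any $M\times R$ matrix $B$, let $V_d(B)\subset\RR^{\X}$ be the space of functions $p\circ S_B$, where $p$ is a polynomial of total degree at most $d$. Call $p$ an \emph{alias} if
\begin{equation}
 p(S_B(x))=\langle h,x\rangle\quad\text{for all }x\in\X,\qquad\text{for some }h\notin\operatorname{col}(B).
 \label{eq:alias}
\end{equation}
The \emph{alias degree} $q(B)$ is the least degree of an alias, or $\infty$ if there is none. The odd part of an alias is an alias, so a finite $q(B)$ is odd and at least $3$. For example,
\[
 (x_1+cx_2)^3=(1+3c^2)x_1+(3c+c^3)x_2
\]
shows that $B=(1,c)^T$ has $q(B)=3$ when $c\notin\{0,\pm1\}$. An alias lets small random movements of the senders imitate a movement of the receivers in the direction $h$.

For $B=B_\theta$, subtracting a linear polynomial from $p$ makes the first $R$ coordinates of $h$ zero. We say that $\Theta$ is \emph{separated at degree $d$} if, for some $c>0$,
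\[
 \max_{x\in\X}|\langle h,x\rangle-v(x)|\ge c|h|
 \quad\text{for all }\theta\in\Theta,\ v\in V_d(B_\theta),\ h\in\{0\}^R\times\RR^{M-R}.
\]
This is the uniform version of $q(B_\theta)>d$.

\subsection{Model Estimation}\label{sec:estimation}

Write $\mu=\tanh(a/2)$, coordinate by coordinate. It is the mean of the vector $Y_{ij}$ of the first $R$ coordinates of $X_{ij}$. For a subspace $V\subset\RR^\X$, let $\psi(x;V,\theta,\mu)$ be the residual after projecting each coordinate of $\nabla_\theta\log P_{\theta,a}$ onto $V$ in $L^2(P_{\theta,a})$. For $V=V_d(B_\theta)$ this is the projected score of \citet{WL}, and we write $I(\theta,a)=\EE_{\theta,a}\psi\psi^T$.

We also use polar forms \citep{Ramshaw}. A polynomial $G$ of degree at most $K$ has a unique symmetric extension $G^\flat(y_1,\dots,y_K)$ that is affine in each argument and satisfies $G^\flat(y,\dots,y)=G(y)$. By uniqueness, for every center $c$,
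\begin{equation}
 G^\flat(y_1,\dots,y_K)=\sum_{r=0}^K\frac{(K-r)!}{K!}\sum_{l_1<\dots<l_r}D^rG(c)[y_{l_1}-c,\dots,y_{l_r}-c].
 \label{eq:polar}
\end{equation}

Fix integers $d,K\ge1$ and put $w=\lceil\sqrt n\,\rceil$. Sums over $(i,j)$ run over $K+w<i\le n$ and $1\le j\le M$. The estimator has three steps.
\begin{enumerate}
\item Average $X_{i'j}$ over $i-K-w\le i'<i-K$. Clip each coordinate to a fixed compact subinterval of $(-1,1)$ containing all possible means, and apply $2\operatorname{artanh}$ to obtain estimated logits. Let $\hat a_{ij}$ be the first $R$ of them and $\hat\mu_{ij}=\tanh(\hat a_{ij}/2)$. Regress the other logits on $\hat a_{ij}$ by least squares, and let $\theta^{(0)}$ be a nearest point of $\Theta$ to the coefficient matrix.
\item Take the Taylor polynomial of degree $K$ of $\mu\mapsto\psi(X_{ij};V,\theta,\mu)$ at $\hat\mu_{ij}$. Let $\hat\psi_{ij}(V,\theta)$ be its polar form evaluated at $Y_{i-1,j},\dots,Y_{i-K,j}$.
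\item For $l=0,\dots,K-1$, let $\theta^{(l+1)}$ be a nearest point of $\Theta$ to
\[
 \theta^{(l)}+\Big\{\sum_{i,j}I(\theta^{(l)},\hat a_{ij})\Big\}^{-1}\sum_{i,j}\hat\psi_{ij}\big(V_d(B_{\theta^{(l)}}),\theta^{(l)}\big).
\]
Report $\hat\theta=\theta^{(K)}$.
\end{enumerate}
Singular matrices are inverted in the Moore--Penrose sense, and ties are broken lexicographically. The second step makes the bias depend on the movement of a sender over $K$ snapshots, which is much smaller than the error of $\hat a_{ij}$.

\section{Theoretical Properties}\label{sec:theory}

Fix $0<s\le1$ and $0<\kappa<C_\alpha^2$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The parameter $\theta$ lies in a known compact set $\Theta$.
\item[(A2)] For all $j$ and $t,t'\in[0,1]$, $|\alpha_j(t)|\le C_\alpha$ and $|\alpha_j(t)-\alpha_j(t')|\le C_\alpha|t-t'|^s$.
\item[(A3)] The senders use every dimension: $\sum_j\int_0^1\alpha_j(t)\alpha_j(t)^Tdt\succeq\kappa I_R$.
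\end{itemize}
Let $\mathcal R_n(\Theta)=\inf_{\hat\theta}\sup\EE|\hat\theta-\theta|$, where the supremum is over all $(\theta,\alpha)$ satisfying (A1)--(A3). Constants in risk bounds may depend on everything that is fixed, but not on $n$ or $(\theta,\alpha)$.

\begin{theorem}\label{thm:reduction}
\begin{itemize}
\item[(i)] If $\Theta$ is separated at degree $d$ and $K\ge5/s$, the estimator of Section~\ref{sec:estimation} satisfies $\sup\EE|\hat\theta-\theta|\le C(n^{-1/2}+n^{-(d+1)s})$.
\item[(ii)] If $\theta_0$ is an interior point of $\Theta$ and $q=q(B_{\theta_0})<\infty$, then $\mathcal R_n(\Theta)\ge c(n^{-1/2}+n^{-qs})$ for large $n$.
\end{itemize}
\end{theorem}
The lower bound perturbs the nuisance function independently at each design point and matches moments, as in \citet{WBCL}.

\begin{proof}[Proof of (i)]
Put $\rho=n^{-s/5}$, $a_{ij}=\alpha_j(t_i)$ and $\mu_{ij}=\EE Y_{ij}$. The averages in the first step have bias $O(n^{-s/2})$. By Hoeffding's inequality, all estimated logits are within $O(\rho)$ of the true ones on an event $E_n$ of probability $1-O(1/n)$. On $E_n$, for large $n$, (A2) and (A3) give
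\[
 n^{-1}\sum_{i,j}\hat a_{ij}\hat a_{ij}^T\succeq\kappa I_R/2,\qquad|\theta^{(0)}-\theta|=O(\rho).
\]
The score in a direction $u\in\RR^{(M-R)\times R}$ is $\langle(0,ua),x\rangle/2$ up to a constant. The probabilities $P_{\theta',a}(x)$ are bounded below, so separation bounds the quadratic form of $I(\theta',a)$ at $u$ below by $c|ua|^2$. Hence $\hat I(\theta')=n^{-1}\sum I(\theta',\hat a_{ij})$ has a bounded inverse on $E_n$, uniformly in $\theta'\in\Theta$.

The function $\psi$ is jointly smooth in $(V,\theta,\mu)$, where $V$ ranges over the compact Grassmannians of $\RR^\X$. All derivative bounds below are therefore uniform in $V$, and no continuity of $\theta\mapsto V_d(B_\theta)$ is needed.

\emph{Bias.} Fix $\theta'\in\Theta$, and put $V=V_d(B_{\theta'})$ and $\omega=|\theta'-\theta|$. Define
\[
 g(\mu)=\sum_xP_{\theta,a_{ij}}(x)\,\psi(x;V,\theta',\mu),
\]
and let $g_0$ be the same sum with $P_{\theta',a_{ij}}$ in place of $P_{\theta,a_{ij}}$. For $\mu=\tanh(a/2)$,
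\[
 g_0(\mu)=\frac{Z(\theta',a)}{Z(\theta',a_{ij})}\,\EE_{\theta',a}\Big[e^{\langle a_{ij}-a,\,S_{B_{\theta'}}\rangle/2}\,\psi\Big]=O(|a-a_{ij}|^{d+1}),
\]
because $\psi$ is orthogonal to the terms of degree at most $d$ in the exponential series. Thus the derivatives of $g_0$ of orders $0,\dots,d$ vanish at $\mu_{ij}$. Each derivative of $g-g_0$ is $O(\omega)$, and expanding in $\theta$ gives $g(\mu_{ij})=I(\theta',a_{ij})(\theta-\theta')+O(\omega^2)$.

Let $\mathcal F_i$ be generated by the first $i$ snapshots, and let $G$ be the Taylor polynomial of degree $K$ of $g$ at $\hat\mu_{ij}$. The pilot $\hat\mu_{ij}$ is $\mathcal F_{i-K-1}$-measurable. Since the snapshots are independent and the polar form is affine in each argument,
\[
 \EE[\hat\psi_{ij}(V,\theta')\mid\mathcal F_{i-K-1}]=G^\flat(\mu_{i-1,j},\dots,\mu_{i-K,j}).
\]
Apply \eqref{eq:polar} with center $\mu_{ij}$. We have $|\mu_{i-l,j}-\mu_{ij}|=O(n^{-s})$ for $l\le K$, and $D^rG(\mu_{ij})=D^rg(\mu_{ij})+O(\rho^{K+1-r})$ on $E_n$. Since $\rho^K\le1/n$, the conditional mean on $E_n$ equals
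\begin{equation}
 I(\theta',\hat a_{ij})(\theta-\theta')+O\big(\omega^2+\rho\omega+n^{-(d+1)s}+n^{-1}\big).
 \label{eq:bias}
\end{equation}

\emph{Fluctuation.} For every subspace $V$ and every $\theta'$ in a ball containing $\Theta$, let
\[
 U_n(V,\theta')=n^{-1}\sum_{i,j}\big\{\hat\psi_{ij}(V,\theta')-\EE[\hat\psi_{ij}(V,\theta')\mid\mathcal F_{i-K-1}]\big\}.
\]
The summands are bounded and centered, and they are uncorrelated when their time indices differ by more than $K$. The same holds for their derivatives of any fixed order in $(V,\theta')$. Each such derivative of $U_n$ therefore has second moment $O(1/n)$. The Sobolev embedding theorem on finitely many charts gives $\EE\sup|U_n|^2=O(1/n)$.

\emph{Iteration.} Put $\eps_n=\sup|U_n|+n^{-(d+1)s}+n^{-1}$, which is bounded, and $\omega_l=|\theta^{(l)}-\theta|$. Passing to a nearest point of $\Theta$ at most doubles an error. So \eqref{eq:bias} gives $\omega_{l+1}\le C(\omega_l^2+\rho\omega_l+\eps_n)$ on $E_n$. By induction $\omega_l\le C_l(\rho^{l+1}+\eps_n)$, and hence $\omega_K\le C\eps_n$. Off $E_n$ the error is bounded. Taking expectations proves (i).
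\end{proof}

\begin{proof}[Proof of (ii)]
Choose $\sqrt\kappa<c_0<C_\alpha$. Let $a_j=c_0\e_j$ for $j\le R$ and $a_j=0$ otherwise, where $\e_j$ is a unit coordinate vector. With these constant senders, two parameters at distance $cn^{-1/2}$ have Kullback--Leibler divergence $O(c^2)$. This gives the term $n^{-1/2}$.

Write $S=S_{B_{\theta_0}}$, and let $p$ be an alias of degree $q$ with $h=(0,h')$. Fix an integer $N\ge2/s$ and a small constant $c_1>0$, and set
\[
 \Xi=\{0,\dots,N\}^R,\qquad\delta=\frac{C_\alpha n^{-s}}{N\sqrt R},\qquad\theta_1=\theta_0+c_1\delta^qh'\e_1^T .
\]
For any $\xi_{ij}\in\Xi$, interpolate the values $\alpha_j(t_i)=a_j+\delta\xi_{ij}$ linearly, keeping $\alpha_j$ constant on $[0,t_1]$. For large $n$ these senders satisfy (A2) and (A3), and $\theta_1\in\Theta$.

The polynomial $p_\delta(z)=\delta^qp(2z/\delta)$ has bounded coefficients as $\delta\to0$. Fix $a=a_j$ and define
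\[
 F(z)=\sum_{\xi\in\Xi}\exp\Big\{\langle\xi,z\rangle+\frac{c_1}2\langle a+\delta\xi,\e_1\rangle\,p_\delta(z)\Big\}.
\]
Its Taylor coefficients of order at most $N$ are within $O(c_1)$ of those of $\sum_\xi e^{\langle\xi,z\rangle}$. The vectors $(\xi^\gamma)_{|\gamma|\le N}$, $\xi\in\Xi$, span the whole coefficient space. So for small $c_1$ there are weights $w_\xi\in[1/2,2]$ with
\[
 F(z)=\sum_\xi w_\xi e^{\langle\xi,z\rangle}+O(|z|^{N+1})\qquad(|z|\le1),
\]
uniformly in $\delta$. Substituting $z=\delta S(x)/2$ and multiplying by $e^{\langle a,S(x)\rangle/2}$ gives
\[
 \sum_\xi Z(\theta_1,a+\delta\xi)P_{\theta_1,a+\delta\xi}(x)=\sum_\xi w_\xi Z(\theta_0,a+\delta\xi)P_{\theta_0,a+\delta\xi}(x)+O(\delta^{N+1}).
\]
Both sums have total mass bounded below. After normalization we obtain two priors on $\xi$, one for $\theta_0$ and one for $\theta_1$, under which the laws of a row differ by $O(n^{-2})$ in total variation. Draw all $\xi_{ij}$ independently from the corresponding priors. The two laws of the data then differ by $O(1/n)$, and Le Cam's inequality gives $\mathcal R_n(\Theta)\ge\frac12|\theta_1-\theta_0|\{1-O(1/n)\}\ge cn^{-qs}$.
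\end{proof}

\begin{remark}
Every compact $\Theta$ is separated at degree $2$, since the odd part of a quadratic is linear. Hence $s\ge1/6$ always suffices for the root-$n$ rate. It is also necessary when $\Theta$ is a ball about $0$, because a $\theta$ with one small nonzero entry has the cubic alias displayed after \eqref{eq:alias}.
\end{remark}

\section{Analysis of Generic Receivers}\label{sec:generic}

Let $\mathcal L$ be the space of linear forms on $\X$. The dimensions of $V_d(B)$ and $V_d(B)+\mathcal L$ are ranks of matrices that are polynomial in $B$, and they stop growing by $d=2^M-1$. Call $B$ \emph{generic} if all of them are maximal. This excludes a proper algebraic set and is invariant under changes of latent coordinates, so almost every $B_\theta$ is generic. The dimensions of $V_d(B)\cap\mathcal L$ are the same for all generic $B$. Therefore $q(B)$ has a common generic value $q(M,R)$.

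\begin{theorem}\label{thm:generic}
Let $\Theta$ be a closed ball of positive radius consisting of generic parameters. Then
\[
 \mathcal R_n(\Theta)\asymp n^{-\min\{1/2,\;q(M,R)s\}},
\]
and the exponent satisfies:
\begin{itemize}
\item[(a)] $q(M,1)=2^M-2M+3$ for every $M\ge2$;
\item[(b)] $q(M,R)=\{1+o(1)\}(R!\,2^M)^{1/R}$ as $M\to\infty$, for every fixed $R$;
\item[(c)] $\frac14R(2^{M/R}-2)\le q(M,R)\le3R(2^{M/R}-2)$ for all $M>R$.
\end{itemize}
\end{theorem}

The rate follows from Theorem~\ref{thm:reduction}, since $q=q(M,R)$ is finite by (c). Indeed, $V_{q-1}(B_\theta)$ has constant dimension on $\Theta$ and so varies continuously. It contains no nonzero form $\langle(0,h'),x\rangle$, and compactness gives separation at degree $q-1$. It remains to prove (a)--(c).

Let $d^-(B)$ be the least degree of a nonzero polynomial vanishing on $S_B(\X)$. Let $d^+(B)$ be the least $d$ with $V_d(B)=\RR^\X$, or $\infty$ if there is none. Neither changes if signed sums are replaced by subset sums, which are an affine image of them. Their generic values satisfy
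\[
 d^-(M,R)=\max_Bd^-(B),\qquad q(M,R)\le d^+(M,R)=\min_Bd^+(B).
\]
We use $d^-(M,R)$ for $M\le R$ as well. The first lemma lets us bound the generic alias degree by studying one convenient matrix.

\begin{lemma}\label{lem:open}
Suppose that $B_0$ has rank $R$ and $1\le d<\min\{d^-(B_0),q(B_0)\}$. Then $q(M,R)>d$. If $B_0=B_{\theta_0}$, then small balls about $\theta_0$ are separated at degree $d$.
\end{lemma}
\begin{proof}
Take the monomials of degree at most $d$ in $S_B$, together with the forms $\langle h,x\rangle$ for $h$ in a basis of a fixed complement of $\operatorname{col}(B_0)$. These functions are linearly independent at $B=B_0$, and hence uniformly so in a neighborhood. That neighborhood contains generic matrices.
\end{proof}

We will use repeatedly that if $p(z+v)-p(z)$ is constant for a polynomial $p$, then so is the directional derivative $\partial_vp$. If this holds for a spanning set of vectors $v$, then $p$ is affine.

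\subsection{The Exact Value in Dimension One}

The proof adds one receiver at a time, on a scale much larger than the earlier ones. The resulting linear conditions are independent because their determinant counts lattice paths.

\begin{lemma}\label{lem:det}
For integers $a,b\ge1$, $\ \det\big[\binom{a+i}{2j+1-i}\big]_{0\le i,j<b}>0$.
\end{lemma}
\begin{proof}
The entry $(i,j)$ counts paths with steps $(1,0)$ and $(1,1)$ from $(-a-i,i)$ to $(0,2j+1)$. The determinant is the number of vertex-disjoint families joining the sources to the sinks, counted with the signs of their permutations \citep{Lindstrom,GV}. Path $i+1$ is strictly above path $i$ when the latter starts, and their height difference changes by at most one per step. Disjoint families therefore have the identity permutation. One such family exists: let path $i$ take its $i+1$ rising steps first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(a)]
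Let $\beta\in\RR^m$ have distinct signed sums. Let $J(\beta)$ be the space of polynomials $p$ of degree less than $2^m$ for which $p\circ S_\beta$ is a linear form. By uniqueness of interpolation, $J(\beta)$ has dimension $m$, its members are odd, and those that are not multiples of $z$ are aliases.

For $m=M$, some nonzero member has no linear term and has its top $M-2$ odd coefficients equal to zero. Hence $q(M,1)\le2^M-1-2(M-2)$.

For the converse we prove the following by induction on $m\ge2$: for some $\beta\in\RR^m$ with distinct signed sums, every member of $J(\beta)$ of degree at most $2^m-2m+2$ is a multiple of $z$. Lemma~\ref{lem:open} then gives the lower bound, since $d^-(\beta)=2^m$. The case $m=2$ follows from oddness.

Take such a $\beta\in\RR^m$, and put $N=2^m$ and $a=N-2m+2$, a positive even number. The vector $(1,\eps\beta)$ has distinct signed sums for small $\eps>0$. Suppose the claim for $m+1$ fails for all of them. Then there are $p_\eps\in J(1,\eps\beta)$ of degree at most $2N-2m-1$, with no linear term and with coefficient norm one. Along a sequence $\eps\to0$ they converge to an odd polynomial $p\ne0$ with no linear term.

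Let $r_\eps(u)=\sum_{k<N}r_{\eps,k}u^k$ be the remainder of $p_\eps(1+u)$ modulo $\prod_x(u-\eps S_\beta(x))$. It converges to the remainder of $p(1+u)$ modulo $u^N$. The values $r_\eps(\eps S_\beta(x))$ are affine in $x$, so $r_\eps(\eps z)$ is a constant plus a member of $J(\beta)$. In particular $r_{\eps,k}=0$ for even $k\ge2$.

By the induction hypothesis, each coefficient of index $2,\dots,a$ is, on $J(\beta)$, a fixed linear combination of the coefficients of index greater than $a$. Thus $\eps^kr_{\eps,k}=O(\eps^{a+1})$ for $2\le k\le a$, and these $r_{\eps,k}$ tend to zero.

Consequently the even polynomial $F=p'-p'(1)$ vanishes to order at least $a$ at $\pm1$, and $F(1+u)$ has no odd power $u^k$ with $k\le N-3$. Since $\deg F\le2N-2m-2=2a+2(m-3)$, we can write
\[
 F(z)=\sum_{i=0}^{m-3}c_i(z^2-1)^{a+i},
\]
where the sum is empty if $m=2$. For $0\le j\le m-3$ the exponent $a+2j+1$ is odd and at most $N-3$. Its coefficient in $F(1+u)$ gives
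\[
 \sum_{i=0}^{m-3}4^ic_i\binom{a+i}{2j+1-i}=0.
\]
By Lemma~\ref{lem:det} all $c_i$ vanish. Then $p$ is linear, a contradiction.
\end{proof}

\subsection{The Leading Constant in Every Dimension}

The constant $(R!)^{1/R}$ reflects that the exponents of polynomials of bounded degree fill a simplex, whereas a grid is adapted to exponents in a box. We first show that a skew grid is adapted to a simplex with unequal sides. We then stretch that simplex using subset sums that approximate a box of the right proportions.

A finite set $\Lambda\subset\ZZ_{\ge0}^R$ is a \emph{lower set} if it is closed under decreasing coordinates. We say that $\Lambda$ is \emph{independent}, or \emph{spanning}, on a finite set $Y\subset\RR^R$ if the functions $(z^\gamma)_{\gamma\in\Lambda}$ have that property in $\RR^Y$. A \emph{grid} is a product $Q=Q_1\times\dots\times Q_R$ of finite sets.

\begin{lemma}\label{lem:stretch}
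Let $\Lambda$ be a lower set, let $Q$ be a grid, and put $\Lambda^Q=\{\gamma:(\lfloor\gamma_r/|Q_r|\rfloor)_{r\le R}\in\Lambda\}$. If $\Lambda$ is independent, or spanning, on $Y$, then $\Lambda^Q$ has the same property on $Q+\eps Y$ for all small $\eps>0$.
\end{lemma}
\begin{proof}
Let $W_r(t)=\prod_{c\in Q_r}(t-c)$, and let $\ell_\zeta$, $\zeta\in Q$, be the tensor-product Lagrange polynomials. The $|Q||\Lambda|=|\Lambda^Q|$ polynomials
\[
 \ell_\zeta(z)\prod_r\{W_r(z_r)/\eps\}^{\gamma_r},\qquad\zeta\in Q,\ \gamma\in\Lambda,
\]
have all their exponents in $\Lambda^Q$. At $z=\zeta'+\eps y$ their values tend to $1\{\zeta=\zeta'\}\,y^\gamma\prod_rW_r'(\zeta_r)^{\gamma_r}$. The limiting matrix is block diagonal, and each block is the evaluation matrix of $\Lambda$ on $Y$ up to nonzero scalings. Full rank persists for small $\eps$.
\end{proof}

The next lemma is a discrete form of the infinitesimal Newton--Okounkov body of a product of curves, computed by \citet{FL}. We give a direct proof, which uses the interpolation argument of \citet{CY}.

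\begin{lemma}\label{lem:simplex}
Let $g_i=(i^{R-1},\dots,i,1)$ and $Y_a=\{\sum_{i=1}^Rc_ig_i:c_i\in\{0,\dots,a\}\}$ for $a\ge1$. There is a lower set $\Lambda_a$, both independent and spanning on $Y_a$, such that
\[
 \Big\{\gamma:\sum_r\gamma_r/r\le a-R\Big\}\subset\Lambda_a\subset\Big\{\gamma:\sum_r\gamma_r/r\le a\Big\}.
\]
\end{lemma}
\begin{proof}
Order monomials by degree and then lexicographically, with the first variable largest. For finite $Y$, let $\Lambda(Y)$ consist of those $\gamma$ for which $z^\gamma$ is not, on $Y$, a combination of smaller monomials. It is a lower set, and it is independent and spanning on $Y$.

The coefficient of $u^\gamma$ in $\sum_{y\in Y}c_ye^{\langle y,u\rangle}$ is $\sum_yc_yy^\gamma/\gamma!$. Hence $\Lambda(Y)$ is also the set of exponents of the smallest monomials of nonzero sums of this form. Multiplying two such sums shows that
\begin{equation}
 \Lambda(Y)+\Lambda(Y')\subset\Lambda(Y+Y').
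 \label{eq:add}
\end{equation}

Put $\Lambda_a=\Lambda(Y_a)$. We claim that $r\e_r\in\Lambda_1$ for each $r$. On the subspace $u_1=\dots=u_{r-1}=0$, of dimension $R-r+1$, any $R-r+1$ of the forms $\langle g_i,u\rangle$ are independent by Vandermonde's determinant. Consider there the products $\prod_{i\in I}\langle g_i,u\rangle$ with $|I|=r$. At a nonzero common zero of the forms outside $I$, only the product indexed by $I$ is nonzero. The $\binom Rr$ products are thus independent, and by dimension they span the forms of degree $r$ on the subspace.

It follows that some combination of the functions $\prod_{i\in I}(e^{\langle g_i,u\rangle}-1)$ has lowest homogeneous part equal to $u_r^r$ modulo $u_1,\dots,u_{r-1}$. Its smallest monomial is $u_r^r$, which proves the claim. By \eqref{eq:add}, the lower set $\Lambda_a$ contains every $\gamma$ with $\sum_r\lceil\gamma_r/r\rceil\le a$. This gives the first inclusion.

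The simplex with vertices $0$ and $ar\e_r$, $r\le R$, has volume $a^R$. Suppose that some $\gamma\in\Lambda_a$ lies outside it, and let $H$ be the convex hull of the simplex and $\gamma$. Then $\operatorname{vol}H>a^R$. By rounding coefficients up, every lattice point of $NH$ lies coordinatewise below a sum of $N+R+1$ members of $\Lambda_a$. Hence
\[
 |NH\cap\ZZ^R|\le|\Lambda_{(N+R+1)a}|=\{(N+R+1)a+1\}^R,
\]
which is false for large $N$.
\end{proof}

\begin{lemma}\label{lem:box}
Fix $R$ and $\eta\in(0,1)$, and put $\lambda_m=(R!\,2^m)^{1/R}$. For all large $m$ there are $m$ vectors in $\ZZ^R$ whose subset sums are distinct and form a set $T$ with $Q^-\subset T\subset Q^+$. Here $Q^\pm$ are grids with $|Q_r^-|\ge(1-\eta)\lambda_m/r$ and $|Q_r^+|\le(1+\eta)\lambda_m/r$.
\end{lemma}
\begin{proof}
It suffices to treat each residue $b$ of $m$ modulo $R$. The matrix $D=\lambda_b\operatorname{diag}(1,1/2,\dots,1/R)$ has determinant $2^b$, so it is the product of $\operatorname{diag}(2^b,1,\dots,1)$ and elementary shears. Approximate the shear parameters by dyadic rationals. This gives a dyadic matrix $G$ of determinant $2^b$, as close to $D$ as we wish. Choose an integer $c\ge0$ for which $H=2^cG$ is integral.

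The group $\ZZ^R/H\ZZ^R$ has order $2^{cR+b}$. So there is a chain of subgroups from $\ZZ^R$ down to $H\ZZ^R$, each of index two in the previous one. Choose one vector from each successive set difference. The subset sums of these $cR+b$ vectors form a complete set $T_0$ of coset representatives. Add the vectors $2^iH\e_r$ for $0\le i<l$ and $r\le R$. We now have $m=(c+l)R+b$ vectors with distinct subset sums
\[
 T=T_0+H\{0,\dots,2^l-1\}^R .
\]
Every $z\in\ZZ^R$ is uniquely $t+Hy$ with $t\in T_0$ and $y\in\ZZ^R$, and $|y-H^{-1}z|$ is bounded independently of $l$. So, for a constant $C$, the set $T$ contains all integer points of $H[C,2^l-C]^R$ and lies in $H[-C,2^l+C]^R$. After division by $2^{c+l}$, both parallelepipeds tend to $G[0,1]^R$. Since $2^{c+l}D=\lambda_m\operatorname{diag}(1,1/2,\dots,1/R)$, the lemma follows by taking $G$ close to $D$ and then $l$ large.
\end{proof}

These three lemmas control $d^-$ and $d^+$. The last one passes from $d^-$ to $q$ with an asymptotically negligible loss.

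\begin{lemma}\label{lem:transfer}
For $m\ge R$ and $l\ge1$, $\ q(m+lR,R)>(2^l-1)\{d^-(m,R)-1\}$.
\end{lemma}
\begin{proof}
Let $B'$ be a generic $m\times R$ matrix with set of signed sums $Y$. Put $f=d^-(B')\ge2$ and $d=(2^l-1)(f-1)$. Let $B_\eps$ have the rows of $\eps B'$ and the rows $2^{i-1}\e_r$ for $0\le i<l$ and $r\le R$. Its signed sums are $Q+\eps Y$, where $Q$ is a grid with unit spacing and $2^l$ points on each side. Lemma~\ref{lem:stretch} with $\Lambda=\{|\gamma|<f\}$ gives $d^-(B_\eps)\ge2^lf>d$ for small $\eps$. By Lemma~\ref{lem:open} it remains to find a small $\eps$ with $q(B_\eps)>d$.

Suppose there is none. Take aliases of degree at most $d$, delete their constant and linear terms, and normalize. Along a sequence $\eps\to0$ the resulting $p_\eps$ converge to a polynomial $p$ that is not affine. Each $p_\eps\circ S_{B_\eps}$ is affine in $x$.

Let $Q'$ be $Q$ with the largest value removed from each side. Fix $r$, and put $D_\eps(z)=p_\eps(z+\e_r)-p_\eps(z)$. For $\zeta\in Q'$, the value $D_\eps(\zeta+\eps y)$ does not depend on $y\in Y$, because the contribution of the first $m$ signs cancels. Expand about $\zeta$ and use the independence on $Y$ of the monomials of degree less than $f$. This gives
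\[
 \eps^{|\gamma|}\partial^\gamma D_\eps(\zeta)=O(\eps^f)\qquad(1\le|\gamma|<f).
\]
So each first partial derivative of $D=\lim D_\eps$ vanishes to order at least $f-1$ on all of $Q'$.

The multiplicities of a nonzero polynomial of degree $k$ on a grid $E^R$ sum to at most $k|E|^{R-1}$ \citep{DKSS}. Our partial derivatives have degree less than $(2^l-1)(f-1)$, so they are zero. Thus $p(z+\e_r)-p(z)$ is constant for every $r$, and $p$ is affine, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(b)]
Fix $\eta$ and $a=2^k-1>R$. The set $Y_a$ consists of the distinct subset sums of the $kR$ vectors $2^ig_r$, $0\le i<k$. Take $T$ from Lemma~\ref{lem:box} with $m=M-kR$. For small $\eps$, the set $T+\eps Y_a$ consists of the $2^M$ distinct subset sums of $M$ vectors, and it lies between $Q^-+\eps Y_a$ and $Q^++\eps Y_a$. By Lemma~\ref{lem:stretch}, $\Lambda_a^{Q^-}$ is independent on it and $\Lambda_a^{Q^+}$ is spanning on it.

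By Lemma~\ref{lem:simplex}, the first set contains all exponents of degree at most $(1-\eta)\lambda_m(a-R)$. Every exponent in the second has degree at most $(1+\eta)\lambda_m(a+R)$. Since $\lambda_m(a+1)=\lambda_M$, for all large $M$ we get
\[
 d^-(M,R)\ge(1-\eta)\frac{a-R}{a+1}\lambda_M,\qquad d^+(M,R)\le(1+\eta)\frac{a+R}{a+1}\lambda_M .
\]
Letting $\eta\to0$ and $a\to\infty$ gives $\liminf d^-/\lambda_M\ge1$ and $\limsup q/\lambda_M\le\limsup d^+/\lambda_M\le1$. Lemma~\ref{lem:transfer} then gives $\liminf q/\lambda_M\ge1-2^{-l}$ for every $l$.
\end{proof}

\begin{remark}
Counting monomials gives the reverse inequalities for $d^-$ and $d^+$. So both are asymptotic to $(R!\,2^M)^{1/R}$, as they are for $2^M$ points in general position.
\end{remark}

\subsection{Bounds for All Network Sizes}

If $p(S_B(x))=\langle h,x\rangle$ on $\X$, then comparing $x_k=1$ with $x_k=-1$ shows that
\begin{equation}
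 D_k(z)=p(z+\beta_k)-p(z-\beta_k)-2h_k
 \label{eq:difference}
\end{equation}
vanishes at all signed sums of the other $M-1$ receivers. For nonconstant $p$, its degree is less than that of $p$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}(c)]
Take $B$ generic, with generic submatrices of $M-1$ rows. Neither an alias nor a nonzero polynomial vanishing on $S_B(\X)$ is affine, so in either case some $D_k$ is nonzero. Hence both $q(M,R)$ and $d^-(M,R)$ exceed $d^-(M-1,R)$, the latter for all $M\ge R$. Starting from $d^-(R-1,R)=1$ gives $d^-(m,R)\ge m-R+2$ for $m\ge R-1$. Lemma~\ref{lem:stretch} with $Q=\{-1,1\}^R$ gives $d^-(m+R,R)\ge2d^-(m,R)$.

Put $u=M-R$, $y=u/R$ and $\tau=R(2^{M/R}-2)=2R(2^y-1)$. The preceding bounds give
\[
 q(M,R)\ge2^l(u-lR)\qquad\text{for all integers }0\le l\le y.
\]
If $y\le2$, take $l=0$ and use $\tau\le3u$. If $y>2$, take $l=\lfloor y\rfloor-1$. Since $v2^{-v}\ge1/2$ on $[1,2]$, we get $q\ge R2^y/2\ge\tau/4$.

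For the upper bound, first let $M=aR+b\ge2R$ with $0\le b<R$. Binary expansions realize a grid with $b$ sides of size $2^{a+1}$ and $R-b$ sides of size $2^a$ as a set of distinct subset sums. Tensor-product interpolation gives
\[
 q\le d^+(M,R)\le R2^a(1+b/R)-R\le\tfrac32R2^{M/R}\le3\tau .
\]
Now let $M<2R$. An alias for the matrix obtained by deleting the first row and column of $B_\theta$ gives an alias for $B_\theta$, with $h_1=0$. Thus $q(M,R)\le q(M-1,R-1)$. Iterating, $q(M,R)\le q(2u,u)\le3u\le3\tau$, where the last step uses $\tau\ge2u\log2$.
\end{proof}

\section{Analysis of Receivers with Communities}\label{sec:communities}

Equal receivers produce equal signed sums, so a polynomial has fewer values to match. In dimension one we can quantify this effect and identify the worst case.

\begin{theorem}\label{thm:communities}
Let $R=1$ and $M\ge2$.
\begin{itemize}
\item[(a)] Suppose the entries of $B_{\theta_0}$ take $L\ge2$ rationally independent values, with multiplicities $m_1\ge\dots\ge m_L$. Put $N=\prod_l(m_l+1)$ and $q=q(B_{\theta_0})$. For every sufficiently small closed ball $\Theta$ about $\theta_0$,
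\[
 \mathcal R_n(\Theta)\asymp n^{-\min(1/2,\,qs)},\qquad\frac{m_1}{m_1+1}N<q<N .
\]
\item[(b)] For $b>1$ and $\Theta=\{\theta:1/b\le|\theta_k|\le b\text{ for all }k\}$,
\[
 \mathcal R_n(\Theta)\asymp n^{-\min\{1/2,\;(2M-1)s\}} .
\]
\end{itemize}
\end{theorem}
Part (b) needs more than a bound on $q(B)$ at each point, because polynomials with large coefficients can distinguish signed sums that nearly coincide. We count such near coincidences as double zeros.

\begin{proof}
(a) There are $N$ distinct signed sums, so $d^-(B_{\theta_0})=N$. The signed sum determines the total of $x_k$ over the first community, and Lagrange interpolation gives an alias of degree less than $N$. For any alias and any $k$ in the first community, the polynomial \eqref{eq:difference} is nonzero and has $Nm_1/(m_1+1)$ distinct zeros. This gives the lower bound on $q$. Lemma~\ref{lem:open} gives separation at degree $q-1$, and Theorem~\ref{thm:reduction} gives the rate.

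(b) The receivers $(1,\dots,1,c)$, with $c\in(1,b)$ irrational, correspond to an interior point of $\Theta$ and have $q=2M-1$ by (a). By Theorem~\ref{thm:reduction}, it remains to show that $\Theta$ is separated at degree $2M-2$.

Suppose it is not. By compactness there are receiver vectors $\beta^l\to\beta$, a vector $h\notin\RR\beta$, and polynomials $p_l$ of degree at most $2M-2$ such that
\[
 \eta_l=\max_x|p_l(\langle\beta^l,x\rangle)-\langle h,x\rangle|\to0 .
\]
By changing signs of coordinates we may assume that all $\beta_k>0$. The slopes $h_k/\beta_k$ are not all equal. If $M\ge3$, relabel so that those with $k<M$ are not all equal. Put $N_l=\max(1,\|p_l\|)$, using a norm on coefficients. Passing to a subsequence, $p_l/N_l\to p$ and $1/N_l\to\nu$. Define
\[
 D_l(z)=p_l(z+\beta^l_M)-p_l(z-\beta^l_M)-2h_M,\qquad D=\lim D_l/N_l .
\]
Then $\deg D\le2M-3$. For $y\in\{-1,1\}^{M-1}$, write $z_y^l=\sum_{k<M}\beta_k^ly_k$, $z_y=\lim z_y^l$ and $h_y=\sum_{k<M}h_ky_k$. We have $|D_l(z_y^l)|\le2\eta_l$, so $D(z_y)=0$.

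Suppose $z_y=z_{y'}$ but $h_y\ne h_{y'}$. The values of $p_l$ at $z_y^l+\beta_M^l$ and $z_{y'}^l+\beta_M^l$ then stay a positive distance apart, so $|z_y^l-z_{y'}^l|\ge c'/N_l$ for some $c'>0$ and large $l$. The difference quotient of $D_l/N_l$ between $z_y^l$ and $z_{y'}^l$ is at most $4\eta_l/c'$ in absolute value. Thus $D'(z_y)=0$ as well.

Start from $y=(-1,\dots,-1)$ and flip the coordinates one at a time, once in order of decreasing slope and once in the reverse order. The two chains share their endpoints and contain $2M-2$ sign vectors in all. Along each chain $z_y$ increases strictly. The points $(z_y,h_y)$ trace a concave graph for the first chain and a convex graph for the second. For $M\ge3$ the first graph lies strictly above the second between the endpoints. For $M=2$ there are no intermediate points.

Every coincidence among these $2M-2$ values $z_y$ therefore involves exactly two vectors, and it produces a double zero. So $D$ has $2M-2$ zeros counted with multiplicity. Hence $D=0$ and $p$ is affine. Now $p(\langle\beta,x\rangle)=\nu\langle h,x\rangle$ with $h\notin\RR\beta$ forces $\nu=0$ and $p=0$. But $\nu=0$ implies $\|p\|=1$, a contradiction.
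\end{proof}

\section{Conclusions and Discussion}\label{sec:discussion}

For static receivers in a network of fixed size, root-$n$ estimation needs a positive but very small amount of smoothness in the senders. For generic receivers the critical H\"older exponent is $1/(2^{M+1}-4M+6)$ in dimension one, and it is asymptotic to $\frac12(R!\,2^M)^{-1/R}$ in dimension $R$. In dimension one, a fixed number $L\ge2$ of equally large communities with rationally independent centers raises it to $\{\frac12+o(1)\}(L/M)^L$. One community with one outlier attains the worst value, $1/(4M-2)$, among receivers bounded away from zero.

These results concern exponents as $n\to\infty$ with $M$ fixed. We do not control how the constants in the risk bounds depend on $M$, and our estimator uses sums over $2^M$ link patterns. We make no claim about the penalized spline estimator of \citet{WCP}. Further work could seek an exact formula for $q(M,R)$ when $R\ge2$, an analogue of Theorem~\ref{thm:communities} in higher dimensions, and versions for networks whose self-loops are not observed.

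\begin{thebibliography}{99}
\bibitem[Bonhomme et~al.(2024)]{BJW} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised August 2026.
\bibitem[Chung and Yao(1977)]{CY} Chung, K. C. and Yao, T. H. (1977). On lattices admitting unique Lagrange interpolations. \emph{SIAM Journal on Numerical Analysis}, 14.
\bibitem[Cui and Xu(2026)]{CuiXu} Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.
\bibitem[Dvir et~al.(2013)]{DKSS} Dvir, Z., Kopparty, S., Saraf, S. and Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM Journal on Computing}, 42.
\bibitem[Fulger and Lozovanu(2024)]{FL} Fulger, M. and Lozovanu, V. (2024). Infinitesimal Newton--Okounkov bodies on products of curves. Preprint.
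\bibitem[Gessel and Viennot(1985)]{GV} Gessel, I. and Viennot, G. (1985). Binomial determinants, paths, and hook length formulae. \emph{Advances in Mathematics}, 58.
\bibitem[Haberman(2005)]{Haberman} Haberman, S. J. (2005). Identifiability of parameters in item response models with unconstrained ability distributions. ETS Research Report RR-05-24.
\bibitem[He et~al.(2023)]{He} He, Y., Sun, J., Tian, Y., Ying, Z. and Feng, Y. (2023). Semiparametric modeling and analysis for longitudinal network data. arXiv:2308.12227.
\bibitem[Holtz and Ron(2011)]{HR} Holtz, O. and Ron, A. (2011). Zonotopal algebra. \emph{Advances in Mathematics}, 227.
\bibitem[Lindstr\"om(1973)]{Lindstrom} Lindstr\"om, B. (1973). On the vector representations of induced matroids. \emph{Bulletin of the London Mathematical Society}, 5.
\bibitem[Mackey et~al.(2018)]{Mackey} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{International Conference on Machine Learning}.
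\bibitem[Masser(1981)]{Masser} Masser, D. W. (1981). On polynomials and exponential polynomials in several complex variables. \emph{Inventiones Mathematicae}, 63.
\bibitem[Ramshaw(1989)]{Ramshaw} Ramshaw, L. (1989). Blossoms are polar forms. \emph{Computer Aided Geometric Design}, 6.
\bibitem[Robins et~al.(2008)]{Robins} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.
\bibitem[Wang et~al.(2024)]{WCP} Wang, H., Cao, J. and Pei, J. (2024). Representation learning of dynamic networks. arXiv:2412.11065.
\bibitem[Wang et~al.(2008)]{WBCL} Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics}, 36.
\bibitem[Waterman and Lindsay(1996)]{WL} Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83.
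\end{thebibliography}

\end{document}
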